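\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}

\begin{center}
{\bf\Large Self-normalized confidence intervals for heterogeneous data at arbitrary spatial sites}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\bf Abstract}: We extend self-normalized inference for a scalar parameter to dependent data that are observed at arbitrary sites and whose means and variances both vary in an unknown way. The observations are arranged on a circle, each arc in turn receives the weight $1+\log(1/\alpha)$, and the range of the resulting estimates is reported. The asymptotic coverage is exactly $1-\alpha$ if the parameter is common to all observations, and at least $1-\alpha$ for the pooled parameter under arbitrary heterogeneity. No bandwidth, block length, sampling density or simulated critical value is involved. A scan obtained by necklace splitting extends the result to a regression coefficient with arbitrary fixed nuisance regressors. For stationary data the 95\% interval is asymptotically about 6\% longer than the interval with known variance, compared with 30\% for the usual self-normalized interval. Its length grows like $\{\log(1/\alpha)\log\log(1/\alpha)\}^{1/2}$ as $\alpha\to0$, whereas quadratic self-normalizers and methods based on finitely many groups need length of order $1/\alpha$ to give the same guarantee.

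\section{Introduction}

Suppose that $X_1,\cdots,X_n$ are weakly dependent measurements taken at sites $s_1,\cdots,s_n\in\R^d$, and that we want a confidence interval for $\theta=n^{-1}\sum_i\E(X_i)$. The variance of the sample mean depends on all the covariances between nearby sites, and its consistent estimation calls for a bandwidth or a block size (see, e.g., Lahiri and Zhu 2006). For a stationary time series, the self-normalized interval of Shao (2010), which builds on Kiefer, Vogelsang and Bunzel (2000) and Lobato (2001), avoids this choice by dividing by a quadratic functional of recursive estimates. Shao left open the extension to irregular spatial data. He also asked whether anything is gained by taking the observations in another order, that is, along another scan in the sense of McElroy and Politis (2007).

There are three obstacles. First, when the sites are unevenly spread, variance accumulates unevenly along a scan, even for a stationary field. Second, in a regression, the estimation of nuisance coefficients alters the partial sums of the residuals in a way that depends on the design. Casini (2021) showed that the analogous two effects destroy the pivotal fixed-$b$ limit for nonstationary time series. Third, the means $\E(X_i)$ need not be equal, as happens with heterogeneous treatment effects or a misspecified regression. Unequal means might be expected only to widen the interval. We shall see that, together with unequal variances, they can reduce the coverage of the usual 95\% self-normalized interval to 77\%.

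Earlier work addresses some of these obstacles. Zhang, Li and Shao (2014) and Bester, Conley, Hansen and Vogelsang (2016) developed spatial versions of the self-normalized and fixed-$b$ methods under structural assumptions on the field and the design. M\"uller and Watson (2022) accommodate non-uniform designs by calibrating to a chosen worst-case correlation. The group methods of Ibragimov and M\"uller (2010), Canay, Romano and Shaikh (2017) and Kuchibhotla, Balakrishnan and Wasserman (2024) allow unequal variances but require a common parameter. Heinrichs (2025) obtained a pivotal test for the mean of a locally stationary series by means of a block permutation. Closest to the present work, Heinrichs and Mies (2026) built change point tests from self-normalizers that are invariant under changes of time. The use of such invariance to remove a time-varying variance is due to these authors, and it deals with the first obstacle once a functional limit theorem is available.

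This article gives one procedure that overcomes all three obstacles. Its normalizer is a drawdown measured on a circle. The circular symmetry makes equal means the least favourable case, and it also yields an exactly exponential null distribution (Theorem~\ref{th:main}). The required limit theorem holds for arbitrary configurations of sites, provided that they are swept in a random direction (Theorem~\ref{th:sites}). Nuisance regressors are removed by a scan that balances the design while separating few neighbours (Theorem~\ref{th:reg}). This answers both of Shao's questions for a scalar parameter. Theorem~\ref{th:length} gives the expected length, and Theorem~\ref{th:lower} shows that quadratic normalizers and group methods cannot obtain the same robustness at a comparable cost. The idea of reporting a range of estimates goes back to Hartigan (1969); see also Kuchibhotla et al. (2024).

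Throughout, $B$ is a standard Brownian motion, $\id(r)=r$, and $\phi$ is the standard normal density. A {\it clock} is a continuous nondecreasing function $G$ on $[0,1]$ with $G(0)=0$ and $G(1)=1$. We write $\|\cdot\|_p$ for the $L^p$ norm, $|\cdot|$ for the Euclidean norm or the size of a set, and ``$\Rightarrow$'' for weak convergence in the Skorokhod space. All data and parameters may depend on $n$.

Section~\ref{sec:method} defines the interval and proves its validity under general conditions. Section~\ref{sec:ext} treats irregular sites and regression. Section~\ref{sec:length} compares lengths, and Section~\ref{sec:con} concludes. The longer proofs are in the appendix.

\section{Methodology}
\label{sec:method}

Number the observations in the order of a nonrandom scan. An {\it arc} is a set $\{s+1,\cdots,t\}$ with $0\le s\le t\le n$, or the complement of such a set. Fix $\alpha\in(0,1)$ and put
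\[c=\log(1/\alpha),\qquad w_i(A)=1+c\,{\bf 1}(i\in A).\]
Let $\hat\theta(A)$ be the estimate of $\theta$ computed with the weights $w_i(A)$. The proposed interval is
\begin{equation}\label{eq:ci}
{\cal C}_n=\Big[\min_A\hat\theta(A),\ \max_A\hat\theta(A)\Big],
\end{equation}
where $A$ ranges over all arcs. For the mean, $\hat\theta(A)=(\sum_{i=1}^nX_i+c\sum_{i\in A}X_i)/(n+c|A|)$.

The analysis is in terms of integrable scores $\xi_1,\cdots,\xi_n$ with $\sum_i\E(\xi_i)=0$; for the mean, $\xi_i=X_i-\theta$. The individual expectations are unrestricted. Write
\[S_t=\sum_{i\le t}\xi_i,\qquad m_n=\max_t|\E(S_t)|,\qquad \Psi_n(A)=\sum_{i=1}^nw_i(A)\xi_i .\]

\begin{assumption}\label{as:fclt}
There are constants $v_n>0$, nonrandom nondecreasing right continuous maps $\tau_n$ from $[0,1]$ onto $\{0,\cdots,n\}$, and a clock $G$, such that $v_n^{-1}\{S_{\tau_n(r)}-\E(S_{\tau_n(r)})\}\Rightarrow B(G(r))$.
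\end{assumption}

\begin{assumption}\label{as:sign}
There is a nonnegative $\rho_n=o_p(v_n)$ such that, almost surely and for all arcs $A$, $\Psi_n(A)>\rho_n$ implies $\hat\theta(A)>\theta$, and $\Psi_n(A)<-\rho_n$ implies $\hat\theta(A)<\theta$.
\end{assumption}

The user needs to know none of $v_n$, $\tau_n$ and $G$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:fclt} and \ref{as:sign},
\[\limsup_{n\to\infty}P\Big\{\min_A\hat\theta(A)>\theta\Big\}\le\frac\alpha2,\qquad \limsup_{n\to\infty}P\Big\{\max_A\hat\theta(A)<\theta\Big\}\le\frac\alpha2 .\]
Hence $\liminf_nP(\theta\in{\cal C}_n)\ge1-\alpha$. If $m_n=o(v_n)$, both probabilities converge to $\alpha/2$, and $P(\theta\in{\cal C}_n)\to1-\alpha$.
\end{theorem}

For a function $f$ on $[0,1]$ with $f(0)=0$, define the circular drawdown $D(f)$ and the functional $F(f)$ by
\[D(f)=\sup_{0\le s\le t\le1}\max\{f(s)-f(t),\ f(t)-f(s)-f(1)\},\qquad F(f)=f(1)-cD(f).\]
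Thus $D(f)$ is the largest decrease of $f$ over an interval or over the complement of an interval. For $z\in\R^N$, the discrete analogue of $F$ is $F_N(z)=\min_A(\sum_{j=1}^Nz_j+c\sum_{j\in A}z_j)$, where $A$ ranges over the arcs of $\{1,\cdots,N\}$. The theorem rests on two properties of these functionals.

\begin{proposition}\label{prop:key}
(a) For every $c>0$, $P\{F(B)>0\}=P\{F(B)\ge0\}=e^{-c}/2$.

(b) Let $Z\in\R^N$ have independent $N(0,1/N)$ entries. If $\mu\in\R^N$ and $\sum_j\mu_j=0$, then $P\{F_N(Z+\mu)\ge y\}\le P\{F_N(Z)\ge y\}$ for every $y\in\R$.
\end{proposition}

Part (a) is proved in the appendix. Part (b) follows from the averaging argument of Mudholkar (1966). The set $\{F_N\ge y\}$ is convex and invariant under cyclic shifts of the coordinates. The Gaussian measure of the translates of a convex set is a log-concave function of the translation (Pr\'ekopa 1973). So $\mu\mapsto P\{F_N(Z+\mu)\ge y\}$ is log-concave and takes the same value at all $N$ cyclic shifts of $\mu$. These shifts average to zero, which gives (b).

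\medskip\noindent Proof of Theorem~\ref{th:main}: By symmetry it is enough to consider the lower endpoint. Assumption~\ref{as:sign} gives
\begin{equation}\label{eq:sandwich}
\Big\{\min_A\Psi_n(A)>\rho_n\Big\}\subset\Big\{\min_A\hat\theta(A)>\theta\Big\}\subset\Big\{\min_A\Psi_n(A)\ge-\rho_n\Big\}.
\end{equation}
Fix $N$, a power of 2, and choose $0=r_0<\cdots<r_N=1$ with $G(r_j)=j/N$. The indices $\tau_n(r_j)$ divide the scan into $N$ consecutive groups. Write the vector of group sums of $\xi_i/v_n$ as $Z_n+\mu_n$, where $\mu_n$ is its expectation. The entries of $\mu_n$ sum to zero, and $Z_n$ converges in distribution to the vector $Z$ of increments of $B$ over the grid $\{j/N\}$. An arc of groups is an arc of observations, so
\[\min_A\Psi_n(A)/v_n\le F_N(Z_n+\mu_n).\]
To bound the distribution of the right-hand side, use Skorokhod's representation to arrange that $Z_n\to Z$ almost surely. Since $F_N$ is Lipschitz, $F_N(Z_n+\mu_n)-F_N(Z+\mu_n)\to0$, however large $\mu_n$ may be. For $\epsilon>0$, (\ref{eq:sandwich}) and Proposition~\ref{prop:key}(b) now give
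\[P\Big\{\min_A\hat\theta(A)>\theta\Big\}\le P\{F_N(Z+\mu_n)\ge-\epsilon\}+o(1)\le P\{F_N(Z)\ge-\epsilon\}+o(1).\]
As $N\to\infty$, $F_N(Z)$ decreases to $F(B)$ by continuity of the paths. Letting $n\to\infty$, then $N\to\infty$ and then $\epsilon\downarrow0$, we obtain the bound $P\{F(B)\ge0\}=\alpha/2$.

Now let $m_n=o(v_n)$, so that $S_{\tau_n(\cdot)}/v_n\Rightarrow B\circ G$. Because $\tau_n$ is onto, $\min_A\Psi_n(A)/v_n=F(S_{\tau_n(\cdot)}/v_n)$. The functional $F$ is Lipschitz in the supremum norm, and $F(B\circ G)=F(B)$ because $G$ maps $[0,1]$ monotonically onto itself. Hence $\min_A\Psi_n(A)/v_n$ converges in distribution to $F(B)$. The conclusion follows from (\ref{eq:sandwich}) and Proposition~\ref{prop:key}(a). \qed

\begin{remark}
The two inequalities in Theorem~\ref{th:main} use only the finite dimensional convergence in Assumption~\ref{as:fclt}. All the conclusions hold if every subsequence has a further subsequence along which Assumption~\ref{as:fclt} is satisfied with the given $v_n$. Simultaneous intervals for $q$ parameters are obtained with $c=\log(q/\alpha)$, and each parameter may have its own clock.
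\end{remark}

\begin{remark}\label{rem:examples}
Assumption~\ref{as:sign} holds with $\rho_n=0$ for the mean. It also holds with $\rho_n=0$ for quantiles. Let the $X_i$ have continuous, possibly different, distributions, and let $\theta$ solve $n^{-1}\sum_iP(X_i\le\theta)=\beta\in(0,1)$. Take $\xi_i=\beta-{\bf 1}(X_i\le\theta)$, and let $\hat\theta(A)$ be the weighted $\beta$-quantile. Almost surely no $X_i$ equals $\theta$, and both implications follow. No density or Bahadur representation is needed.

For the approximately linear statistics of Shao (2010), recursive estimates $\hat\theta_t$ suffice. Suppose that $t(\hat\theta_t-\theta)=S_t+tR_t$, where the $\xi_i$ are the values of the influence function. Let $\hat\theta(A)$ be the weighted mean of the pseudo-values $t\hat\theta_t-(t-1)\hat\theta_{t-1}$. Then Assumption~\ref{as:sign} holds with $\rho_n=(1+3c)\max_t|tR_t|$, provided that this is $o_p(v_n)$. This is a uniform version of Shao's condition on the remainders.
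\end{remark}

\section{Theoretical extensions}
\label{sec:ext}

\subsection{Arbitrary sites}

Let observation $i$ be made at a nonrandom site $s_i\in\R^d$, where sites may coincide. Random designs are covered by conditioning. For a length scale $\ell_n>0$, which is unknown to the user, assign site $i$ to the cell $j(i)=\lfloor s_i/\ell_n\rfloor\in\Z^d$, with integer parts taken coordinatewise. We measure dependence as in Wu (2005) and El Machkouri, Voln\'y and Wu (2013). Suppose that the centred scores $\zeta_i=\xi_i-\E(\xi_i)$ are functions of independent random elements $(\varepsilon_l)_{l\in\Z^d}$. The functions may differ from site to site. A superscript $(l)$ indicates that $\varepsilon_l$ has been replaced by an independent copy. Write $\zeta(I)=\sum_{i\in I}\zeta_i$ and $v_n^2=\var(\sum_i\zeta_i)$.

\begin{assumption}\label{as:field}
There are $p\in(2,3]$ and a summable $\delta:\Z^d\to[0,\infty)$, neither depending on $n$, and a probability measure $\lambda=\lambda_n$ on $\{1,\cdots,n\}$, with the following property. Each $\zeta_i$ is in $L^p$, $v_n>0$, and for every set $I$ of indices in a single cell $j$ and every $l\in\Z^d$,
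\[\|\zeta(I)-\zeta(I)^{(l)}\|_p\le v_n\,\lambda(I)^{1/2}\,\delta(j-l).\]
\end{assumption}

Let $\pi_n$ be the largest $\lambda$-mass of a cell. We shall require $\pi_n\to0$, which says that no cell dominates the variance.

\begin{remark}\label{rem:suff}
Suppose that $\|\zeta_i-\zeta_i^{(l)}\|_p\le\sigma_i\delta_0\{j(i)-l\}$ with $\delta_0$ summable and arbitrary scales $\sigma_i$. Put $W_j=\sum_{i:j(i)=j}\sigma_i$. If $v_n^2\ge\kappa\sum_jW_j^2$ for a constant $\kappa>0$, then Assumption~\ref{as:field} holds with $\lambda(\{i\})=\sigma_iW_{j(i)}/\sum_jW_j^2$ and $\delta=\kappa^{-1/2}\delta_0$. In that case $\pi_n=\max_jW_j^2/\sum_jW_j^2$. This covers increasing domains, mixed increasing domains with infill, clustered sites and sites along curves. No limiting region or sampling density has to exist.
\end{remark}

For a unit vector $\omega$, the {\it sweep} in direction $\omega$ lists the sites in increasing order of $\omega's_i$, with ties broken by a fixed rule. A scan has {\it complexity} at most $J$ relative to $\omega$ if each of its initial segments is a union of at most $J$ intervals of the sweep. The sweep itself has complexity 1.

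\begin{theorem}\label{th:sites}
Let Assumption~\ref{as:field} hold, and let $J_n\ge1$ satisfy $J_n^{2d+2}\pi_n\to0$. There are sets $\Omega_n$ of unit vectors, whose uniform probability tends to 1, with the following property. For any $\omega_n\in\Omega_n$ and any nonrandom scans of complexity at most $J_n$ relative to $\omega_n$, every subsequence has a further subsequence along which Assumption~\ref{as:fclt} holds. Consequently, under Assumption~\ref{as:sign}, all the conclusions of Theorem~\ref{th:main} hold.
\end{theorem}

The proof is in the appendix. For a mean or a quantile, one therefore draws a direction at random, sorts the sites and computes (\ref{eq:ci}). Apart from Assumption~\ref{as:field}, only $\pi_n\to0$ is needed. A fixed direction would not serve for all designs, since the sites could lie close to a hyperplane orthogonal to it. When $d=1$ the sweep is the order of time.

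\subsection{Regression and balanced scans}

Let $y_i=\mu_i+u_i$ be observed at $s_i$, where $\E(u_i)=0$ and the $\mu_i$ are arbitrary constants. Let $x_i\in\R$ and $z_i\in\R^k$ be nonrandom regressors with a design matrix of full rank, where $k$ is fixed. The target $\theta$ is the coefficient of $x$ in the least squares projection of $\mu$ on $(x,z)$. Without loss of generality $\sum_iz_iz_i'$ is the identity matrix.

Let $\tilde x_i$ and $\tilde y_i$ be the residuals from regressing $x$ and $y$ on $z$. Put $a_i=\tilde x_i/\sum_t\tilde x_t^2$, so that $\theta=\sum_ia_i\mu_i$. We use (\ref{eq:ci}) with
\begin{equation}\label{eq:wls}
\hat\theta(A)=\frac{\sum_iw_i(A)\tilde x_i\tilde y_i}{\sum_iw_i(A)\tilde x_i^2}.
\end{equation}
The scores are $\xi_i=a_i(y_i-\tilde x_i\theta-z_i'\gamma)$, where $\gamma=\sum_iz_i\mu_i$. Their expectations sum to zero, and they all vanish if $\mu$ is linear in $(x,z)$. Moreover $\zeta_i=a_iu_i$, so $v_n$ is the standard deviation of the least squares estimator. Since $\sum_ia_iz_i=0$,
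\begin{equation}\label{eq:regid}
\hat\theta(A)-\theta=\frac{\Psi_n(A)-c\,(\sum_{i\in A}a_iz_i)'\sum_iz_iu_i}{1+c\sum_{i\in A}a_i\tilde x_i}.
\end{equation}

The second term of the numerator is the estimation effect. With trends or regional dummies among the regressors, it is in general as large as the first. We remove it by choosing a scan along which the partial sums of $a_iz_i$ stay small. The Steinitz lemma provides orderings with small partial sums, but these may separate most pairs of neighbours. The next result also controls the complexity.

\begin{proposition}\label{prop:scan}
Let $b_1,\cdots,b_n\in\R^k$ be listed in sweep order, with $\sum_ib_i=0$ and $|b_i|\le\bar b$. Put $h=\lceil\log n/\log(8/5)\rceil$. There is a scan of complexity at most $(k+1)h+2$ along which every partial sum has norm at most $(k+1)(h+4)\bar b$.
\end{proposition}

\noindent Proof of Proposition~\ref{prop:scan}: Write $b(I)=\sum_{i\in I}b_i$. The theorem of Hobby and Rice (1965) states that, given $k+1$ integrable functions on an interval, some $\pm1$-valued function with at most $k+1$ sign changes is orthogonal to all of them.

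Let $I$ have more than $4(k+1)$ members, and represent them, in sweep order, by consecutive unit intervals. Apply the theorem to the constant 1 and to the $k$ coordinates of the step function with values $b_i$. Move each sign change to the nearest integer. This alters the signs on a set of length at most $(k+1)/2$. So $I$ is divided by at most $k+1$ cuts into two sets $I_+$ and $I_-$ with
\begin{equation}\label{eq:split}
\big||I_\pm|-|I|/2\big|\le(k+1)/2,\qquad |b(I_\pm)-b(I)/2|\le(k+1)\bar b/2 .
\end{equation}
Starting from $\{1,\cdots,n\}$, list $I_+$ before $I_-$ and split both recursively. Sets with at most $4(k+1)$ members are listed in sweep order. Since $|I_\pm|\le5|I|/8$, the resulting binary tree has depth at most $h$. By induction, every node $I$ satisfies $|b(I)|\le(k+1)\bar b$. An initial segment of the scan is the disjoint union of at most $h$ nodes and an initial part of one leaf. This gives the bound on the partial sums.

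Next, mark on $\{1,\cdots,n\}$ the cuts made at the ancestors of this leaf, and the cut inside the leaf at which the segment ends. Each cut is placed immediately after the member that precedes it. There are at most $(k+1)h+1$ marks. An interval between successive marks is not divided at any of these ancestors or in the leaf, so it lies wholly inside or wholly outside the segment. This gives the bound on the complexity. \qed

\medskip
We call the scan {\it balanced} when it is constructed in this way from $b_i=a_iz_i$. It depends only on the sites, the regressors and the direction. Any cuts that satisfy (\ref{eq:split}) will do, and for fixed $k$ a search finds them in polynomial time.

\begin{theorem}\label{th:reg}
Suppose that $\zeta_i=a_iu_i$ satisfy Assumption~\ref{as:field}, that $(\log n)^{2d+2}\pi_n\to0$, and that
\begin{equation}\label{eq:lev}
(\log n)\max_i|a_iz_i|\ \Big|\sum_iz_iu_i\Big|=o_p(v_n).
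\end{equation}
Compute ${\cal C}_n$ from (\ref{eq:wls}) along a balanced scan. For all directions outside sets whose uniform probability tends to zero, the following statements hold.

(a) Whatever the means $\mu_i$, $\liminf_nP(\theta\in{\cal C}_n)\ge1-\alpha$.

(b) If $\mu$ is linear in $(x,z)$, or more generally if $m_n=o(v_n)$, then $P(\theta\in{\cal C}_n)\to1-\alpha$.

(c) The length of ${\cal C}_n$ is $O_p(v_n+m_n)$.
\end{theorem}

\noindent Proof of Theorem~\ref{th:reg}: By Proposition~\ref{prop:scan}, $\max_A|\sum_{i\in A}a_iz_i|=O(\log n)\max_i|a_iz_i|$. The denominator in (\ref{eq:regid}) is at least 1. So (\ref{eq:lev}) yields Assumption~\ref{as:sign}, with $\rho_n$ equal to the largest absolute value of the estimation effect. The scan has complexity $O(\log n)$, and Theorem~\ref{th:sites} gives (a) and (b). Finally, (\ref{eq:regid}) shows that $|\hat\theta(A)-\theta|\le(1+3c)\max_t|S_t|+\rho_n$. Theorem~\ref{th:sites} implies that $\max_t|S_t-\E(S_t)|=O_p(v_n)$, which gives (c). \qed

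\begin{remark}
Suppose that the number of sites per cell is bounded, that $\|u_i-u_i^{(l)}\|_p\le\delta_0\{j(i)-l\}$ with $\delta_0$ summable, and that $v_n^2\ge\kappa\sum_ia_i^2$. Then all the conditions of Theorem~\ref{th:reg} follow from
\[\max_i\tilde x_i^2\Big/\sum_i\tilde x_i^2=o\{(\log n)^{-2d-2}\}.\]
Indeed, Remark~\ref{rem:suff} applies with $\sigma_i=|a_i|$, we have $|z_i|\le1$, and the argument for (\ref{eq:mom}) below gives $\E|\sum_iz_iu_i|^2=O(1)$. Nothing further is required of the nuisance regressors. For $d=1$, this gives asymptotically exact inference without a smoothing parameter when the second moments of both the errors and the strictly exogenous regressors change over time.
\end{remark}

\section{Performance in the Gaussian limit}
\label{sec:length}

The limiting form of the problem is to observe
\begin{equation}\label{eq:model}
M(r)=m(r)+\sigma B(G(r)),\qquad r\in[0,1],
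\end{equation}
and to cover $\theta=m(1)$. Here $m$ is a continuous function with $m(0)=0$, $\sigma>0$, $G$ is a clock, and all three are unknown. Call a confidence set {\it honest} if its coverage is at least $1-\alpha$ for every $(m,\sigma,G)$. We compare expected lengths at the stationary benchmark $M=B$.

In this model, (\ref{eq:ci}) becomes the range of $\{M(1)+cM(A)\}/(1+c|A|)$. Here $A$ is a subinterval of $[0,1]$ or its complement, $|A|$ is its length, and $M(A)$ is the increment of $M$ over $A$.

\subsection{Length of the proposed interval}

\begin{theorem}\label{th:length}
The proposed interval is honest. Its expected length at the benchmark is
\begin{equation}\label{eq:length}
L(c)=\sqrt{2\pi}\Big[1-e^{-c}+\int_0^\infty I_1(u)\{e^{-u}-e^{-u\coth(u/c)}\}\,du\Big],
\end{equation}
where $I_1$ is the modified Bessel function of order 1. As $c\to\infty$, $L(c)\sim(2c\log c)^{1/2}$.
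\end{theorem}

Honesty follows from the first part of the proof of Theorem~\ref{th:main}, applied to $(M-\theta\,\id)/\sigma$. The remaining assertions are proved in the appendix.

Numerical integration of (\ref{eq:length}) at $\alpha=0.05$ gives about $4.1$, which is 6\% more than the length $3.92$ of the interval with known variance. Shao's interval has expected length $2(45.4)^{1/2}\E(V^{1/2})$, where $45.4$ is Lobato's (2001) critical value and $V$ is the integral of a squared Brownian bridge. The Laplace transform of $V$ gives
\[\E(V^{1/2})=(2/\pi)^{1/2}\int_0^\infty\{1-(x/\sinh x)^{1/2}\}x^{-2}\,dx\approx0.378 .\]
The expected length is therefore about $5.1$, an excess of 30\%. So at this level the new interval is the shorter one even for stationary data.

\subsection{Comparison with fixed-$b$ and group methods}

One might hope to make an existing method honest by enlarging its critical value. The next theorem shows that the length must then grow like $1/\alpha=e^c$.

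\begin{theorem}\label{th:lower}
Let $\alpha<1/8$.

(a) Suppose that a jointly measurable confidence set is honest and depends on $M$ only through its increments over a fixed partition of $[0,1]$ into $K$ intervals. Then its expected Lebesgue measure at the benchmark is at least
\[\Big(\frac8{\pi K}\Big)^{1/2}\Big(\frac1{4\alpha}-2\Big).\]

(b) Let ${\cal N}$ be a seminorm on the bounded measurable functions such that ${\cal N}(f_j)\to0$ whenever $f_j\to0$ boundedly and pointwise. If the interval $M(1)\pm b\,{\cal N}\{M-M(1)\id\}$ is honest, then
\[b\,{\cal N}({\bf 1}_{[r,1]}-\id)\ge\phi(1)/\alpha-1\quad\mbox{for every } r\in(0,1).\]
\end{theorem}

\noindent Proof of Theorem~\ref{th:lower}: (a) The problem reduces to that of a confidence interval from a single observation (compare Edelman 1990). Let $Y_1,\cdots,Y_K$ be the increments, with $Y_1$ taken over a longest interval, whose length is $\ell\ge1/K$. Fix $y_2,\cdots,y_K$ and $\eta\ne0$. If the clock increases only on that interval, $m$ and $\sigma$ can be chosen so that $Y_j=y_j$ for $j\ge2$ and $Y_1\sim N(\eta,\eta^2)$. In this case $\theta=\eta+\sum_{j\ge2}y_j$.

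On $[-|\eta|/2,|\eta|/2]$ the density of $Y_1$ is at least $\phi(3/2)/|\eta|>1/(8|\eta|)$. By honesty, the values of $Y_1$ in this range for which the set misses $\eta+\sum_{j\ge2}y_j$ have Lebesgue measure at most $8\alpha|\eta|$. At the benchmark, $Y_1\sim N(0,\ell)$ is independent of the other increments and has a symmetric unimodal density. Given $Y_j=y_j$ for $j\ge2$, the set therefore contains $\eta+\sum_{j\ge2}y_j$ with probability at least $P(4\alpha|\eta|<|Y_1|\le|\eta|/2)$. Integrating over $\eta\in\R$ gives $2\E|Y_1|\{1/(4\alpha)-2\}$, and $\E|Y_1|=(2\ell/\pi)^{1/2}$.

(b) Let $G_\epsilon$ rise linearly from 0 to 1 on $[r-\epsilon,r]$. Take $\sigma=1$ and $m=\id-G_\epsilon$, so that $\theta=0$ and $M(1)=Z$, where $Z=B(1)$. As $\epsilon\downarrow0$, $M-M(1)\id$ converges boundedly and pointwise to $(Z-1)({\bf 1}_{[r,1]}-\id)$. Put $y=b\,{\cal N}({\bf 1}_{[r,1]}-\id)$. By Fatou's lemma, the lower limit of the probability of missing $\theta$ is at least
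\begin{equation}\label{eq:miss}
P(|Z|>y|Z-1|)\ge P\{y/(1+y)<Z\le1\}\ge\phi(1)/(1+y).
\end{equation}
For an honest interval this cannot exceed $\alpha$. \qed

\medskip
Part (a) applies to every method that uses only $K$ group means, including group $t$-intervals, sign change tests and convex hulls of group means. Part (b) applies to the quadratic normalizer and to the usual fixed-$b$ normalizers. It does not apply to normalizers based on a supremum, such as the adjusted range of Hong et al. (2024). For Shao's 95\% interval with $r=1/2$, we have $y=(45.4/12)^{1/2}$, and the first probability in (\ref{eq:miss}) is $0.23$. This is the coverage failure quoted in the introduction.

\section{Conclusions}
\label{sec:con}

Self-normalized inference for a scalar parameter does not require stationarity, regularly spaced sites, a homogeneous regression design or equal means. Invariance under changes of time handles the variances, circular symmetry handles the means, and a balanced scan handles the regressors. The critical constant is $\log(1/\alpha)$ in every case.

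The results have several limitations. They are first-order, and no simulations are reported. A drawdown computed from discrete data tends to be smaller than its continuous counterpart, so we expect undercoverage in small samples, and we do not claim the $O(1/n)$ coverage accuracy that is known for the quadratic normalizer in the Gaussian location model (Zhang and Shao 2013). If the means vary over large regions, so that $m_n$ is much larger than $v_n$, the interval remains valid but can be much wider than one based on a bandwidth. The interval depends on the direction and on the cuts, which must be chosen without reference to the responses. For vector parameters we have only Bonferroni regions. Sharp joint regions, and balanced scans for nonlinear models, remain open.

\section{Appendix}

Here $C$ denotes a constant that does not depend on $n$.

\medskip\noindent Proof of Proposition~\ref{prop:key}(a): Let $T_x$ be the first time at which $B$ hits $x>0$, and let $H_x=\sup_{s\le t\le T_x}\{B(s)-B(t)\}$. We first show that, for every measurable $\psi\ge0$,
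\begin{equation}\label{eq:cyc}
\E\big[\psi\{B(1)^2,D(B)/B(1)\};\,B(1)>0\big]=\tfrac12\E\,\psi(1/T_1,H_1).
\end{equation}
This identity is closely related to the cyclic construction of first passage bridges by Bertoin, Chaumont and Pitman (2003). We give a direct proof.

Let $U$ be a simple symmetric random walk. Let $D_\nu^U$ be the circular drawdown of its first $\nu$ steps, and define $T_j^U$ and $H_j^U$ as for $B$. By the cycle lemma (Dvoretzky and Motzkin 1947), exactly $j$ of the $\nu$ cyclic shifts of a $\pm1$ sequence with sum $j\ge1$ reach $j$ for the first time at the last step. Cyclic shifts preserve the law of the steps and the value of $D^U_\nu$. On $\{T^U_j=\nu\}$ we have $D^U_\nu=H^U_j$, because the sum over the complement of $(s,t]$ is $U_s+j-U_t\ge U_s\ge-H^U_j$. Hence
\[j\,P(U_\nu=j,\,D^U_\nu=a)=\nu\,P(T^U_j=\nu,\,H^U_j=a).\]

Let $g$ be continuous with compact support in $(0,\infty)^2\times[0,\infty)$. Multiply this identity by $g(\nu/N^2,j/N,a/N)/(\nu N)$, sum over $\nu$, $j$ and $a$, and let $N\to\infty$. The pair $(T_x,H_x)$ is an almost surely continuous functional of the Brownian path. So Donsker's theorem and bounded convergence give
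\[\int_0^\infty\E\big[B(t)\,g\{t,B(t),D_t\};\,B(t)>0\big]\frac{dt}t=\int_0^\infty\E\,g(T_x,x,H_x)\,dx,\]
where $D_t$ is the circular drawdown of $B$ on $[0,t]$. Both sides define Radon measures, so the identity extends to all measurable $g\ge0$. Take
\[g(t,x,a)=x^{-1}{\bf 1}(1\le t\le e)\,\psi(x^2/t,a/x).\]
By Brownian scaling, the left-hand side becomes that of (\ref{eq:cyc}). The right-hand side becomes $\E\{\psi(1/T_1,H_1)\int_0^\infty{\bf 1}(1\le x^2T_1\le e)x^{-1}dx\}$, and the inner integral equals $1/2$. This proves (\ref{eq:cyc}).

Next we use the formula of Taylor (1975) and Lehoczky (1977),
\begin{equation}\label{eq:taylor}
\E(e^{-u^2T_1/2};\,H_1\le a)=\exp\{-u\coth(ua)\},\qquad u,a>0 .
\end{equation}
For completeness, consider the event that, for each $j=0,\cdots,N-1$, the path after first hitting $j/N$ reaches $(j+1)/N$ before $j/N-a$. This event contains $\{H_1<a\}$ and is contained in $\{H_1\le a+1/N\}$. By the strong Markov property, the expectation of $e^{-u^2T_1/2}$ on it is $[\sinh(ua)/\sinh\{u(a+1/N)\}]^N$. This converges to the right-hand side of (\ref{eq:taylor}), which is continuous in $a$, and (\ref{eq:taylor}) follows.

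Letting $u\downarrow0$ gives $P(H_1\le a)=e^{-1/a}$, a continuous distribution. On $\{B(1)\le0\}$ we have $F(B)<0$ almost surely. By (\ref{eq:cyc}), both probabilities in part (a) equal $\frac12P(H_1\le1/c)=e^{-c}/2$. \qed

\medskip\noindent Proof of Theorem~\ref{th:sites}: Rescale so that $\ell_n=1$ and $v_n=1$. Write $I_j$ for the part of a set $I$ that lies in cell $j$.

{\it Step 1: directions.} Let $Q_n(\omega)=\sup_a\lambda\{i:a\le\omega's_i\le a+1\}$. Let $i$ and $i'$ be independent draws from $\lambda$, and let $\omega$ be uniform on the sphere and independent of them. If $d\ge2$, then $P(|\omega's|\le1)\le C/|s|$ for every $s\ne0$. So for $R\ge1$,
\[\E\,Q_n(\omega)^2\le P\{|\omega'(s_i-s_{i'})|\le1\}\le P(|s_i-s_{i'}|\le R)+C/R\le(2R+2)^d\pi_n+C/R .\]
The choice $R=\pi_n^{-1/(d+1)}$ gives $\E\,Q_n^2\le C\pi_n^{1/(d+1)}$. For $d=1$ this bound holds because $Q_n\le2\pi_n$. Put $\beta_n=J_n^2\pi_n^{1/(d+1)}$, which tends to zero, and let $\Omega_n=\{\omega:J_n^2Q_n(\omega)^2\le\beta_n^{1/2}\}$. By Markov's inequality, $P(\Omega_n^c)\le C\beta_n^{1/2}$. From now on $\omega_n\in\Omega_n$, so that $J_nQ_n\to0$.

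{\it Step 2: moments and local approximation.} Enumerate $\Z^d$ and expand $\zeta(I)$ in martingale differences by revealing the $\varepsilon_l$ one at a time. The difference that corresponds to $l$ is a conditional expectation of $\zeta(I)-\zeta(I)^{(l)}$. Its $L^p$ norm is therefore at most $\sum_j\lambda(I_j)^{1/2}\delta(j-l)$. The inequalities of Burkholder, Minkowski and Young give, for every set $I$,
\begin{equation}\label{eq:mom}
\|\zeta(I)\|_p^2\le C\sum_l\Big\{\sum_j\lambda(I_j)^{1/2}\delta(j-l)\Big\}^2\le C\lambda(I).
\end{equation}

Let $\zeta_i^L=\E\{\zeta_i\mid\varepsilon_l,\,|l-j(i)|_\infty\le L\}$ and $\delta_L^2=\sum_{|l|_\infty>L}\delta(l)^2$. Put $\Delta_j=\zeta(I_j)-\zeta^L(I_j)$. Revealing the innovations near $j$ first shows that $\|\Delta_j\|_2\le\lambda(I_j)^{1/2}\delta_L$. Together with Jensen's inequality, this gives
\[\|\Delta_j-\Delta_j^{(l)}\|_2\le2\lambda(I_j)^{1/2}\min\{\delta(j-l),\delta_L\}.\]
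The argument for (\ref{eq:mom}) then yields
\begin{equation}\label{eq:approx}
\|\zeta(I)-\zeta^L(I)\|_2\le\epsilon_L\lambda(I)^{1/2},\qquad \epsilon_L=2\sum_l\min\{\delta(l),\delta_L\}.
\end{equation}
By dominated convergence, $\epsilon_L\to0$ as $L\to\infty$.

{\it Step 3: covariances.} Let $I$ be an initial segment of the scan, and let $I'\subset I$ and $I''\subset I^c$. The set $I$ is a union of at most $J_n$ intervals of the sweep. Let $\partial$ consist of the indices whose projection on $\omega_n$ is within $(2L+1)\sqrt d$ of the projection of an endpoint of one of these intervals. Then $\lambda(\partial)\le C_LJ_nQ_n$.

If $i\in I'$ and $i'\in I''$, then $\zeta_i^L$ and $\zeta_{i'}^L$ are independent unless $|s_i-s_{i'}|\le(2L+1)\sqrt d$. In the latter case an endpoint lies between $i$ and $i'$ in the sweep, possibly at $i$, and both indices belong to $\partial$. By (\ref{eq:mom}) and (\ref{eq:approx}),
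\[|\cov\{\zeta(I'),\zeta(I'')\}|\le C\epsilon_L+|\cov\{\zeta^L(I'\cap\partial),\zeta^L(I''\cap\partial)\}|\le C\epsilon_L+C_LJ_nQ_n .\]
Letting $n\to\infty$ and then $L\to\infty$ shows that sums over disjoint segments of the scan are asymptotically uncorrelated.

{\it Step 4: tightness.} Number the indices in scan order, and put $\bar\lambda_i=\{\lambda(\{i\})+1/n\}/2$. Define $\tau_n(r)=\max\{t:\sum_{i\le t}\bar\lambda_i\le r\}$ and $Y_n(r)=\sum_{i\le\tau_n(r)}\zeta_i$. The map $\tau_n$ is onto, and $\max_i\bar\lambda_i\to0$. By (\ref{eq:mom}),
\[\E\Big|\sum_{s<i\le t}\zeta_i\Big|^p\le C\Big(\sum_{s<i\le t}\bar\lambda_i\Big)^{p/2}.\]
As $p/2>1$, Theorem 12.2 of Billingsley (1968) gives the same bound, multiplied by $C\epsilon^{-p}$, for the probability that some partial sum over this range exceeds $\epsilon$ in absolute value. So the probability that $Y_n$ oscillates by more than $\epsilon$ on one of the intervals $[(j-1)/N,j/N]$ is at most $C\epsilon^{-p}N\{1/N+o(1)\}^{p/2}$. This vanishes when $n\to\infty$ and then $N\to\infty$. Hence $(Y_n)$ is tight and has continuous limit points (Billingsley 1968, Theorem 15.5).

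{\it Step 5: finite dimensional distributions.} By (\ref{eq:mom}), the functions $r\mapsto\var\{Y_n(r)\}$ are bounded and asymptotically equicontinuous. Every subsequence therefore has a further subsequence along which they converge to a continuous function $G$ with $G(0)=0$ and $G(1)=1$. By Step 3, $G$ is nondecreasing and $\cov\{Y_n(r),Y_n(r')\}\to G(\min(r,r'))$.

Take a fixed linear combination of increments of $Y_n$ and replace each $\zeta_i$ by $\zeta_i^L$. By (\ref{eq:approx}), the $L^2$ error is at most $C\epsilon_L$. After grouping by cells, the new sum is that of a $2L$-dependent field. By Jensen's inequality and (\ref{eq:mom}), the $p$-th absolute moments of its terms add up to at most $C\pi_n^{p/2-1}$, which tends to zero.

For a centred $2L$-dependent field whose sum has variance 1, the Kolmogorov distance of the sum from normality is at most a constant, depending only on $(L,d,p)$, times the sum of the $p$-th absolute moments (Chen and Shao 2004, Theorem 2.6). So the new sum has a normal limit along any subsequence on which its variance converges, the case of zero limiting variance being trivial. Letting $L\to\infty$ shows that the original linear combination is asymptotically normal. Thus $Y_n\Rightarrow B\circ G$ along the chosen subsequence. \qed

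\medskip\noindent Proof of Theorem~\ref{th:length}: Let $B^0=B-B(1)\id$, which is independent of $B(1)$. At the benchmark, the distance from $B(1)$ to the lower endpoint is
\[\Lambda=\max_A\frac{-cB^0(A)}{1+c|A|}.\]
The distance to the upper endpoint has the same law. For $x>0$, we have $\Lambda>x$ if and only if $F(B^0+x\,\id)<0$. Hence, by (\ref{eq:cyc}),
\begin{align*}
L(c)&=2\int_0^\infty P\{F(B^0+x\,\id)<0\}\,dx\\
&=2\sqrt{2\pi}\,\E\{e^{B(1)^2/2};\,0<B(1)<cD(B)\}=\sqrt{2\pi}\,\E\{e^{1/(2T_1)};\,H_1>1/c\}.
\end{align*}
Termwise integration of the power series of $I_1$ gives $e^{1/(2t)}=1+\int_0^\infty I_1(u)e^{-u^2t/2}du$. Formula (\ref{eq:length}) now follows from Tonelli's theorem, (\ref{eq:taylor}) and $\E(e^{-u^2T_1/2})=e^{-u}$.

The function $\iota(u)=(2\pi u)^{1/2}e^{-u}I_1(u)$ is bounded and tends to 1 as $u\to\infty$. Substituting $u=cs$ gives
\[L(c)=O(1)+c^{1/2}\int_0^\infty s^{-1/2}\iota(cs)\chi(s)\,ds,\qquad\chi(s)=1-\exp\Big(-\frac{2cs}{e^{2s}-1}\Big).\]
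Put $s_0=\frac12\log c$ and $s_1=s_0+\log\log c$. On $(0,s_0]$ we have $1-1/c\le\chi\le1$, so this range contributes $\{2+o(1)\}s_0^{1/2}$ to the integral. The range $[s_0,s_1]$ contributes $O(s_0^{-1/2}\log\log c)=o(1)$. Beyond $s_1$ we have $\chi(s)\le4cse^{-2s}$, and the contribution is again $o(1)$. Therefore $L(c)\sim2(cs_0)^{1/2}=(2c\log c)^{1/2}$. \qed

\bigskip
\centerline{\bf\large References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Bertoin, J., Chaumont, L. and Pitman, J. (2003) Path transformations of first passage bridges. {\it Electron. Commun. Probab.}, {\bf 8}, 155--166.
\item Bester, C. A., Conley, T. G., Hansen, C. B. and Vogelsang, T. J. (2016) Fixed-$b$ asymptotics for spatially dependent robust nonparametric covariance matrix estimators. {\it Econometric Theory}, {\bf 32}, 154--186.
\item Billingsley, P. (1968) {\it Convergence of Probability Measures}. Wiley.
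\item Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017) Randomization tests under an approximate symmetry assumption. {\it Econometrica}, {\bf 85}, 1013--1030.
\item Casini, A. (2021) The fixed-$b$ limiting distribution and the ERP of HAR tests under nonstationarity. arXiv:2111.14590.
\item Chen, L. H. Y. and Shao, Q.-M. (2004) Normal approximation under local dependence. {\it Ann. Probab.}, {\bf 32}, 1985--2028.
\item Dvoretzky, A. and Motzkin, T. (1947) A problem of arrangements. {\it Duke Math. J.}, {\bf 14}, 305--313.
\item Edelman, D. (1990) A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. {\it Am. Statistician}, {\bf 44}, 285--287.
\item El Machkouri, M., Voln\'y, D. and Wu, W. B. (2013) A central limit theorem for stationary random fields. {\it Stochast. Process. Appl.}, {\bf 123}, 1--14.
\item Hartigan, J. A. (1969) Using subsample values as typical values. {\it J. Am. Statist. Assoc.}, {\bf 64}, 1303--1317.
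\item Heinrichs, F. (2025) Self-normalization for CUSUM-based change detection in locally stationary time series. arXiv:2509.07112.
\item Heinrichs, F. and Mies, F. (2026) Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.
\item Hobby, C. R. and Rice, J. R. (1965) A moment problem in $L_1$ approximation. {\it Proc. Am. Math. Soc.}, {\bf 16}, 665--670.
\item Hong, Y., Linton, O., McCabe, B., Sun, J. and Wang, S. (2024) Kolmogorov--Smirnov type testing for structural breaks: a new adjusted-range based self-normalization approach. {\it J. Econometrics}, {\bf 238}, 105603.
\item Ibragimov, R. and M\"uller, U. K. (2010) $t$-statistic based correlation and heterogeneity robust inference. {\it J. Bus. Econ. Statist.}, {\bf 28}, 453--468.
\item Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000) Simple robust testing of regression hypotheses. {\it Econometrica}, {\bf 68}, 695--714.
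\item Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024) The HulC: confidence regions from convex hulls. {\it J. R. Statist. Soc. B}, {\bf 86}, 586--622.
\item Lahiri, S. N. and Zhu, J. (2006) Resampling methods for spatial regression models under a class of stochastic designs. {\it Ann. Statist.}, {\bf 34}, 1774--1813.
\item Lehoczky, J. P. (1977) Formulas for stopped diffusion processes with stopping times based on the maximum. {\it Ann. Probab.}, {\bf 5}, 601--607.
\item Lobato, I. N. (2001) Testing that a dependent process is uncorrelated. {\it J. Am. Statist. Assoc.}, {\bf 96}, 1066--1076.
\item McElroy, T. and Politis, D. N. (2007) Computer-intensive rate estimation, diverging statistics, and scanning. {\it Ann. Statist.}, {\bf 35}, 1827--1848.
\item Mudholkar, G. S. (1966) The integral of an invariant unimodal function over an invariant convex set---an inequality and applications. {\it Proc. Am. Math. Soc.}, {\bf 17}, 1327--1333.
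\item M\"uller, U. K. and Watson, M. W. (2022) Spatial correlation robust inference. {\it Econometrica}, {\bf 90}, 2901--2935.
\item Pr\'ekopa, A. (1973) On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)}, {\bf 34}, 335--343.
\item Shao, X. (2010) A self-normalized approach to confidence interval construction in time series. {\it J. R. Statist. Soc. B}, {\bf 72}, 343--366. arXiv:1005.2137.
\item Taylor, H. M. (1975) A stopped Brownian motion formula. {\it Ann. Probab.}, {\bf 3}, 234--246.
\item Wu, W. B. (2005) Nonlinear system theory: another look at dependence. {\it Proc. Natl. Acad. Sci. USA}, {\bf 102}, 14150--14154.
\item Zhang, X., Li, B. and Shao, X. (2014) Self-normalization for spatial data. {\it Scand. J. Statist.}, {\bf 41}, 311--324.
\item Zhang, X. and Shao, X. (2013) Fixed-smoothing asymptotics for time series. {\it Ann. Statist.}, {\bf 41}, 1329--1349.
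\end{list}

\end{document}
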